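# The Size of the Estimation Error over Worst-Case Binary Symmetric Channels with Memory and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable linear system is estimated over a binary channel with noiseless feedback, in which up to $d$ bits may be flipped in every sliding window of length $n$. Entropy conditions are known to decide when the estimation error can be bounded. Here the smallest bound is studied, for a fixed plant and large $d$. If $d/n\le\delta\le(3-\sqrt5)/4$, then for every plant with entropy below the threshold $1-H(\delta)$ the optimal error is $\Gamma^{d+o(d)}$, where $\Gamma$ is an explicit function of the eigenvalues. For a scalar gain $a>1$, $\Gamma=\max\{a^3,a/(2-a)\}$. The formula extends to $\delta<1/3$ when the entropy is below Berlekamp's block capacity, and it fails for error fractions above $1/3$. For every $\delta<1/2$ and long windows, all rates below $1-H(\delta)$ can be streamed without error within a number of windows that depends only on $\delta$. Hence the exponent of the error stays bounded as the plant entropy approaches the threshold.

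## I. Introduction

Whether a linear system can be estimated with bounded error over a worst-case channel is decided by comparing its topological entropy $h_{lin}$ with a zero-error capacity [1]. Saberi, Farokhi and Nair [2], [3] established this for channels with memory, including the symmetric channel with at most $d$ errors in each sliding window of $n$ uses. They later showed that its zero-error feedback capacity, when positive, is $1-h_{ch}$, where $h_{ch}$ is the topological entropy of the noise [4]. With feedback, or in closed loop, the threshold is therefore $h_{lin}+h_{ch}=1$ [5].

These results do not say how large the bounded error must be. Their achievability proofs use block codes whose length grows as the threshold is approached, and the resulting error is exponential in that length. It is natural to ask by what factor each additional channel error per window multiplies the optimal estimation error, and whether this factor diverges at the threshold.

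In this paper, both questions are studied for the binary channel with feedback. Lower bounds on the error are given first (Theorem 1). Two zero-error streaming codes are then constructed (Theorems 2 and 3). The first meets the lower bounds and gives the factor in closed form when $h_{lin}$ is below the block capacity with feedback (Theorem 4). For $d/n\le0.19$ this covers all plants below the long-window threshold. The second code works up to that threshold for every error fraction below $1/2$, and shows that the factor does not diverge there (Theorem 5).

The closest earlier results are those of Berlekamp [6] and Zigangirov [7], who found the best rate of binary feedback *block* codes against a fraction of errors. For stochastic channels, Sahai [8] bounded the reliability of streaming with feedback by his uncertainty-focusing bound, and attained it for erasure channels and for channels with positive zero-error feedback capacity; see also [9]. Theorem 1 combines Berlekamp's converse arguments with the focusing idea, and the main work lies in the constructions. To the best of our knowledge, the optimal error exponent over the sliding-window symmetric channel has not been determined before.

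Logarithms are in base 2 unless written $\ln$. The binary entropy function is $H$, the golden ratio is $\varphi=(1+\sqrt5)/2$, and $x^+=\max\{x,0\}$. Norms are Euclidean.

## II. Worst-Case Channel and Estimation Models

**Definition 1** (NSS channel [2]). The binary $(n,d)$ *non-stochastic sliding-window symmetric (NSS)* channel maps the input $S(t)$ to the output $Y(t)=S(t)\oplus Z(t)$, $t\ge0$. The noise $Z$ is any *admissible* sequence, meaning one with at most $d$ ones in every $n$ consecutive positions. The number of admissible words of length $T$ is denoted by $\mathcal N_T$.

The plant is
$$X(t+1)=AX(t)+V(t),\qquad \|X(0)\|\le1,\quad\|V(t)\|\le1.$$
Let $|\lambda_1|\ge\dots\ge|\lambda_\nu|\ge1$ be the moduli of those eigenvalues of $A$ that lie on or outside the unit circle, with multiplicity. Assume $|\lambda_1|>1$, and put
$$a_k=|\lambda_1\cdots\lambda_k|,\qquad h_{lin}=\log a_\nu .$$

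**Definition 2** (Optimal error). A coder-estimator chooses $S(t)$ from $X(0{:}t)$ and $Y(0{:}t-1)$, and an estimate $\hat X(t)$ from $Y(0{:}t-1)$. The *optimal error* $E(n,d)$ is the infimum over coder-estimators of $\sup\|X(t)-\hat X(t)\|$. The supremum is over all times, initial states, disturbances and admissible noise sequences.

The results are expressed through
$$\gamma(a)=\max\Big\{a^3,\ \frac{a}{2-a}\Big\},\qquad \Gamma(A)=\max_{1\le k\le\nu}\gamma(a_k)^{1/k},\tag{1}$$
defined for $1\le a<2$ and $h_{lin}<1$. The cubic term attains the maximum exactly when $a\le\varphi$.

The Berlekamp–Zigangirov block capacity is
$$C_B(\delta)=\begin{cases}1-H(\delta),&0<\delta\le\delta_0,\\(1-3\delta)\log\varphi,&\delta_0\le\delta\le1/3,\end{cases}$$
where $\delta_0=(3-\sqrt5)/4\approx0.191$. Only this formula is used below, and not the coding theorem. Substitution gives
$$C_B(\delta)=\log a^*-\delta\log\gamma(a^*),\qquad a^*=\max\{\varphi,2(1-\delta)\}.\tag{2}$$

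## III. Lower Bounds using Confusable Initial States

**Theorem 1** (Lower bounds). For all $n\ge d\ge1$, $T\ge1$ and $1\le k\le\nu$,
$$E(n,d)\ge\tfrac15|\lambda_1|^{\,3d+\lfloor(d-n/3)^+\rfloor},\tag{3}$$
$$\big(2E(n,d)\big)^k\ge(a_k/2)^T\,\mathcal N_T.\tag{4}$$
Consequently:

1. If $h_{lin}<1$, then $E(n,d)\ge\Gamma(A)^{d-o(d)}$ as $d\to\infty$, uniformly in $n$.
2. If $0<\delta<1/2$ and $h_{lin}>1-H(\delta)$, then $E(n,\lfloor\delta n\rfloor)=\infty$ for all large $n$.

*Proof:* See Appendix A.

**Remarks:** The two terms of $\gamma$ correspond to two attacks. In (3) the channel keeps a few distant states confusable for as long as possible. In (4) it spreads its errors so that a large volume of states stays confusable. Both bounds also hold without feedback.

## IV. Zero-Error Streaming using Feedback

**Definition 3** (Streams). A *stream of rate $R$* releases arbitrary bits to the encoder at prescribed times, at most $RT+c_0$ of them in any $T$ consecutive steps, where $c_0$ is a constant. It is *delivered with delay $D$* if each bit released at time $\tau$ is decoded correctly from $Y(0{:}\tau+D-1)$, for every admissible noise sequence.

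### A. Rates below the block capacity

Different modes of the plant tolerate different delays, so several streams are sent together.

**Theorem 2** (Streams with individual delays). Fix $0<\delta<1/3$, $\varepsilon>0$, and streams of positive rates $R_1,\dots,R_r$. Put $\rho_k=R_1+\dots+R_k$ and assume $\rho_r<C_B(\delta)$. Let $d$ be sufficiently large and $n\ge d/\delta$. If the integers $D_1\le\dots\le D_r$ satisfy
$$\sum_{j\le k}R_jD_j\ \ge\ d\,\big(\log\gamma(2^{\rho_k})+\varepsilon\big),\qquad k=1,\dots,r,\tag{5}$$
then a feedback code delivers each stream $j$ with delay $D_j$ over the $(n,d)$ NSS channel.

*Proof:* See Appendix B.

**Remarks:** A single stream of rate below $\min\{\log\varphi,C_B(\delta)\}$ is thus delivered with delay $3d+o(d)$. To first order, this is the time needed to send one of only three messages.

The code combines interval splitting, as in Horstein's scheme [10], with a backtracking walk of the kind used in backspace codes [11], [12] and in noisy search [13]. The splitting is slightly biased, so that data can flow at nearly full rate while the walk resolves earlier ambiguities.

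### B. Rates up to the threshold

For $\delta>\delta_0$, a block code occupying one window cannot approach the rate $1-H(\delta)$. For $\delta>1/3$ its rate tends to zero [6]. Nevertheless, a delay of a bounded number of windows suffices.

**Theorem 3** (Bounded delay at all rates). Fix $0<\delta<1/2$ and put
$$\kappa(\delta)=3+3\Big\lceil\log\Big(1+\frac4{1-2\delta}\Big)\Big\rceil .$$
Fix finitely many streams of total rate less than $1-H(\delta)$. For all sufficiently large $n$ and all $d\le\delta n$, a feedback code delivers them with delay $\kappa(\delta)n$ over the $(n,d)$ NSS channel.

*Proof:* See Appendix C.

**Remarks:** The key step is that one window can carry a perfectly protected bit together with list-decoded data at rate $1-H(\delta)-o(1)$. This is a worst-case form of unequal error protection, studied for stochastic channels in [14]. List decoding with feedback is studied in [15], [16]; the bound needed here is proved directly.

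## V. Estimation Error over Sliding-Window Channels

### A. The exact exponent

**Theorem 4** (Optimal error). Fix $0<\delta<1/3$ and a plant with $h_{lin}<C_B(\delta)$. Then
$$E(n,d)=\Gamma(A)^{d+o(d)}\tag{6}$$
as $d\to\infty$, uniformly over $n\ge d/\delta$.

*Proof:* See Appendix D.

**Remarks:** If $d=\lfloor\delta n\rfloor$ with $\delta\le\delta_0$, Theorems 1 and 4 settle every plant except those with $h_{lin}=1-H(\delta)$. In this range the ratio $d/n$ decides whether the error is finite, but it has no effect on the factor $\Gamma(A)$.

The factor is not a function of $h_{lin}$. For $\delta=0.02$, the plants $A=1.8$ and $A=\sqrt{1.8}\,I_2$ have the same entropy and both satisfy the hypothesis. Their factors are $9$ and $3$.

Formula (6) fails when $d=\lfloor\delta n\rfloor$ with $1/3<\delta<1/2$. Every plant below the threshold then has $a_\nu<\varphi$, so $\Gamma(A)=|\lambda_1|^3$, while (3) gives a strictly larger exponent.

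### B. Behaviour up to the threshold

**Theorem 5** (No divergence of the exponent). Fix $0<\delta<1/2$ and a plant with $h_{lin}<1-H(\delta)$. Then, as $n\to\infty$,
$$|\lambda_1|^{\,3\delta n-o(n)}\ \le\ E(n,\lfloor\delta n\rfloor)\ \le\ |\lambda_1|^{\,\kappa(\delta)n+o(n)}.$$

*Proof:* See Appendix D.

**Remarks:** The $o(n)$ terms depend on the plant, but $\kappa(\delta)$ does not. Thus $\limsup_n\frac1n\log E$ is at most $\kappa(\delta)$ for every plant below the threshold, and is infinite for every plant above it.

### C. Stabilization without a feedback link

Let $X(t+1)=AX(t)+BU(t)+V(t)$ with $(A,B)$ stabilizable. Suppose that the encoder sees only the state, and that $U(t)$ is chosen from $Y(0{:}t)$. Let $E_c(n,d)$ be the infimum of the achievable worst-case bounds on $\|X(t)\|$.

**Corollary 1.** $E\le E_c\le C(E+1)$, where $C$ depends only on $(A,B)$. Hence Theorems 4 and 5 also hold for $E_c$.

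*Proof:* The controlled state is the uncontrolled state plus a function of $Y(0{:}t-1)$. An encoder with feedback can therefore simulate any closed loop, which gives $E\le E_c$.

Conversely, the channel output can be signalled through the plant, as in [17]. Take $U(t)=F\hat X(t)+Y(t)u_0$, where $A+BF$ is stable and $\|Bu_0\|>2$. Here $\hat X(t)$ is the estimate of the uncontrolled state plus the known contribution of past controls. By induction, the encoder recovers $Y(t)$ from
$$X(t+1)-AX(t)-BF\hat X(t)=Y(t)Bu_0+V(t),$$
so it can run any feedback coder. The stable closed loop is then driven by an input of size $O(E+1)$. ∎

## VI. Conclusion

The optimal worst-case estimation error over the binary sliding-window symmetric channel with feedback was studied for large $d$. Its exponent was found in closed form below the block capacity, and was shown to stay bounded up to the threshold for every error fraction below $1/2$. The exact exponent remains open for $\delta_0<\delta<1/3$ with $C_B(\delta)\le h_{lin}<1-H(\delta)$, and for $\delta\ge1/3$. Larger alphabets and estimation without feedback are also left open.

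## Appendix A: Proof of Theorem 1 (Lower bounds)

Take $V=0$ and fix a coder-estimator with finite error bound $E'$. An initial state and an output word together determine the channel inputs, and hence the errors. If two initial states $x,x'$ have admissible errors for the same output word of length $T$, then $\|A^T(x-x')\|\le2E'$. The following lemma is due to Berlekamp [6].

**Lemma 1.** From any time on, and for any three initial states, the next $3b$ outputs can be chosen so that two of the states incur at most $b$ further errors each.

*Proof:* Output the majority of the three inputs until some state has $b$ errors. Each step causes at most one error in total. If this moment comes after $t<3b$ steps, the other two states have at most $b$ errors each and at most $t-b$ together. From then on, output the input of whichever of these two has more errors. They have at most $2b$ errors together after $3b$ steps, and an error is never added to the strictly larger count. So neither count exceeds $b$. ∎

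To prove (3), put $l=\lfloor(d-n/3)^+\rfloor$ and $T=3d+l$. Choose a unit vector $v$ with $\|A^Tv\|\ge|\lambda_1|^T$, and six equally spaced initial states from $-v$ to $v$. The outputs are chosen in three phases.

1. Under $2l$ uniformly random outputs, each state has at most $l$ errors with probability at least $1/2$. Fix $2l$ outputs for which three states have at most $l$ errors.
2. Apply Lemma 1 to these three states with $b=d-l$.
3. For $2l$ more steps, output the inputs of the two surviving states alternately.

The two survivors have at most $l$, $d-l$ and $l$ errors in the three phases. If $l>0$, the middle phase has length $3(d-l)\ge n$, so no window meets both outer phases. Both error sequences are therefore admissible. The two states differ by a multiple of $v$ of length at least $2/5$, and (3) follows.

For (4), Weyl's inequality says that the product of the $k$ largest singular values of $A^T$ is at least $a_k^T$. So the image of the unit ball contains a $k$-dimensional ellipsoid with at least $a_k^T$ times the volume of the unit $k$-ball. A maximal subset of it with pairwise distances above $2E'$ has at least $a_k^T/(2E')^k$ points. Each corresponding initial state can produce $\mathcal N_T$ different output words, and no word is shared by two of them. There are $2^T$ words, which gives (4).

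For the first consequence, take $p=1-a_k/2$ and $T=\lceil d/p\rceil$. Then
$$\mathcal N_T\ge\binom Td=2^{-o(d)}p^{-d}(1-p)^{d-T}.$$
The right side of (4) is therefore at least $2^{-o(d)}\big(a_k/(2-a_k)\big)^d$. Since $a_k^{3/k}\le|\lambda_1|^3$, combining this with (3) gives the claim.

For the second, fix $\delta'<\delta$ and $m$. When $n$ is large, every concatenation of length-$m$ words with $\lfloor\delta'm\rfloor$ ones is admissible. The growth rate of these concatenations can be made arbitrarily close to $H(\delta)$. The right side of (4) with $k=\nu$ is then unbounded in $T$. ∎

## Appendix B: Proof of Theorem 2 (Streams with individual delays)

Fix an integer $m$, to be chosen large but independent of $n$ and $d$.

### A. The frame encoder

The frame encoder sends a point $\omega\in[0,1)$ in up to $m$ channel uses. Let $N_0$ and $N_1$ count the zeros and ones received so far in the frame. Given these outputs, each $\omega$ has an error count $e$ and a *credit*
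$$Q=N_1-\#\{\text{steps in which }\omega\text{ sent }0\text{ and }0\text{ was received}\}.$$
The points with the same $(e,Q)$ form a *class*. In the next step, the leftmost fraction
$$\pi(Q)=\frac{Q}{2Q+2}$$
of each class, measured by length, sends 0, and the rest sends 1. This fraction is the downward step probability of a simple random walk conditioned to stay nonnegative.

Each step adds at most $m^2$ cut points. After $m$ steps, $[0,1)$ is divided into at most $m^3+1$ half-open *cells*, on each of which the inputs are constant.

**Lemma 2.** At every step, every $\omega$ satisfies $N_0\le N_1+e$. After $m$ steps, a cell $I$ with $e$ errors satisfies
$$-\log|I|\ \ge\ m\log a-e\log\frac a{2-a}-\log(m+1)\tag{7}$$
for every $a\in[1,2)$.

*Proof:* Since $\pi(0)=0$, the credit is never negative. So at most $N_1$ of the received zeros are correct, which is the first claim.

Put $\xi=a-1$, $\theta=2-a=1-\xi$ and
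$$\Psi(Q)=\prod_{i=1}^Q\frac{i}{i+\xi}\ \ge\ \frac1{Q+1}.$$
After $j$ steps, consider $\int_0^1a^{j-e}\theta^e\Psi(Q)\,d\omega$, which starts at 1. Output 1 multiplies the contribution of a class by
$$\big(\pi\theta+(1-\pi)a\big)\frac{\Psi(Q+1)}{\Psi(Q)}=\Big(1+\frac\xi{Q+1}\Big)\frac{Q+1}{Q+1+\xi}=1.$$
Output 0 multiplies it by $\theta\le1$ if $Q=0$, and otherwise by
$$\pi a\Big(1+\frac\xi Q\Big)+(1-\pi)\theta=1-\frac\xi{Q+1}+\frac{a\xi}{2(Q+1)}\le1.$$
The integral never increases, so $|I|\,a^{m-e}\theta^e\le m+1$. ∎

For the cell $I$ containing $\omega$, put $b=\min\{m,\lfloor-\log|I|\rfloor\}$. The *label* of $\omega$ consists of $I$ and the first $b$ binary digits of $\omega$. The cell meets at most two dyadic intervals of length $2^{-b}$. Given the outputs, there are therefore at most $2^\ell$ labels, where $\ell=\lceil\log(2m^3+2)\rceil$.

### B. The walk

Both ends maintain a growing directed graph with a token on it, as a function of the outputs alone. The graph is built from two kinds of pieces.

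- A *link* joins a lower vertex to an upper one, by an upward arc of length 2 and a downward arc of length 1.
- A *junction* is a directed triangle with arcs of length 1. One corner has a link below it, and each of the other two has a link above it.

Thus every arc can be undone by a path of length at most 2. Every vertex other than a leaf has two outgoing arcs, marked 0 and 1. Initially there is a root linked to one leaf, with its upward arc doubled, and the token is on the leaf.

Time is divided into *operations*. If the token is not on a leaf, it follows the arc marked by the next output; this operation is a *move*. If the token is on a leaf $v$, a *frame* begins, with counter $c=1+2N_1-N_0$.

- If $c$ reaches 0 within $m$ steps, the frame is *aborted* at once and the token goes to the vertex below $v$.
- Otherwise the frame is *completed* after $m$ steps. A chain of $c-1$ links is attached above $v$, and the token is placed at its top. This vertex is linked to a complete binary tree with $\ell$ levels of junctions. The possible labels are assigned to distinct leaves of that tree by a fixed rule.

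Growth does not change distances between existing vertices. Each former leaf, and each chain vertex, separates the vertices above it from the rest of the graph.

The encoder keeps a *target* leaf $g$, initially the first leaf, and acts as follows.

- In a move, it sends the mark of the first arc of a shortest path to $g$.
- In a frame at a leaf other than $g$, it sends zeros.
- In a frame at $g$, it runs the frame encoder. The digits of $\omega$ are the released but undelivered bits, in order of due time with a fixed rule for ties, followed by zeros. If the frame is completed, the bits among the first $b$ digits count as *delivered*, and the leaf carrying the label of $\omega$ becomes the target.

Let $\operatorname{ht}(v)$ be the distance from the root to $v$, and define
$$P=\operatorname{ht}(g)-\operatorname{dist}(\text{token},g).$$

**Lemma 3.** An operation with $j$ steps and $e$ errors increases $P$ by at least $j-3e$.

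*Proof:* A correct move reduces the distance to $g$ by at least 1. A wrong move increases it by at most 2.

In a frame at another leaf, $e=N_1$. Whether the frame is aborted or completed, the distance to $g$ increases by $c-1=2N_1-N_0=3e-j$.

In a frame at $g$, the value of $P$ equals the height of the token both before and after. It therefore changes by $2(c-1)=j-3(N_0-N_1)$, which is at least $j-3e$ by Lemma 2. ∎

### C. Two scenarios with the same outputs

A *scenario* is a choice of the stream bits and of admissible noise. Fix two scenarios with the same outputs $Y(0{:}t-1)$. It suffices to show that they agree on all bits due by time $t$.

They have the same graph, token and operations. Call a frame completed by time $t$ *shared* if it took place at the target of both scenarios and gave both the same label. Once two targets differ they never coincide again, so the shared frames form an initial segment of each scenario's own completed frames. By induction, they deliver the same bits, with the same values, in both.

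At an operation boundary $\tau\le t$, let $J(\tau)$ be the sum of $b$ over the shared frames completed so far. Let $G(\tau)$ be the height of the latest common target. With $P_1,P_2$ the values of $P$ in the two scenarios, put
$$\Delta(\tau)=G(\tau)-\min\{P_1(\tau),P_2(\tau)\}.$$
At other times, these quantities keep their values from the preceding boundary.

At time 0 and at the start of each shared frame, $\Delta=0$. At all times,
$$\Delta\ge-(4m+4\ell+2).\tag{8}$$
Indeed, $\Delta\ge0$ while the targets agree. Otherwise let $v_1\ne v_2$ be the first differing targets. They belong to the tree attached above the last common target, so their heights are at most $G+4m+4\ell+2$. The token is not above both of them. If it is not above $v_i$, its path to the target of scenario $i$ passes through $v_i$. Then $P_i\le\operatorname{ht}(v_i)$, which proves (8).

Put $\eta=(4\ell+3+\log(m+1))/m$, which tends to 0 as $m\to\infty$.

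**Lemma 4.** Let $s\le t$ satisfy $\Delta(s)=0$, and let $0\le\rho\le C_B(\delta)-\eta$. Then
$$J(t)-J(s)\ \ge\ \rho(t-s)-d\log\gamma(2^{\rho+\eta})-O(m),$$
where the implied constant depends only on $\delta$.

*Proof:* For $a\in[1,2)$, put $\alpha=\log a$ and $\beta=\log\gamma(a)$, and consider $\Theta_i=J+\alpha(P_i-G)$. An operation with $j$ steps and $e$ errors in scenario $i$ increases $\Theta_i$ by at least $(\alpha-\eta)j-\beta e$. For an operation other than a shared frame, this follows from Lemma 3 and $\beta\ge3\alpha$. In a shared frame, $P_i-G$ goes from 0 to at least $-(4\ell+2)$, while (7) gives $b\ge\alpha m-\beta e-\log(m+1)-1$.

Now $\min_i\Theta_i=J-\alpha\Delta$. Hence, if each scenario has at most $e$ errors in $[\tau,\tau')$,
$$J(\tau')-J(\tau)\ge\alpha\big(\Delta(\tau')-\Delta(\tau)\big)+(\alpha-\eta)(\tau'-\tau)-\beta e-(1+\beta)m.\tag{9}$$
The last term accounts for rounding to operation boundaries.

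Let $s'=s+n\lfloor(t-s)/n\rfloor$. Each scenario has at most $\delta(s'-s)$ errors in $[s,s')$. By (2), inequality (9) with $a=a^*$ gives
$$J(s')-J(s)\ge(\log a^*)\Delta(s')+\rho(s'-s)-O(m).$$
Each has at most $d$ errors in $[s',t)$. So (9) with $a=2^{\rho+\eta}$ gives
$$J(t)-J(s')\ge(\rho+\eta)\big(\Delta(t)-\Delta(s')\big)+\rho(t-s')-d\log\gamma(2^{\rho+\eta})-O(m).$$
Add the two inequalities. Since $\log a^*\ge C_B(\delta)\ge\rho+\eta$, both $\Delta(s')$ and $\Delta(t)$ have coefficients in $[0,1]$. The claim follows from (8). ∎

### D. Meeting the deadlines

Choose $m$ so large that $\rho_r+\eta\le C_B(\delta)$ and $\log\gamma(2^{\rho_k+\eta})\le\log\gamma(2^{\rho_k})+\varepsilon/2$ for all $k$.

Call a bit *urgent* if it is due by time $t$, and suppose that some urgent bit is not delivered by a shared frame. Let $s$ be the starting time of the last shared frame that leaves undelivered no urgent bit released by its start. If there is no such frame, let $s=0$. All later shared frames, or all shared frames in the second case, consist entirely of urgent bits released at or after $s$.

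Let $k$ be the number of streams with $D_j\le t-s$. The undelivered urgent bit was released at or after $s$, so $k\ge1$. Counting the urgent bits released from time $s$ on gives
$$J(t)-J(s)\le m+\sum_{j\le k}R_j(t-s-D_j)+O(1).$$
Together with Lemma 4 for $\rho=\rho_k$ and with (5), this gives $\varepsilon d/2\le O(m)$. That is false for large $d$. Every urgent bit is therefore delivered by a shared frame, and the two scenarios agree on it. ∎

## Appendix C: Proof of Theorem 3 (Bounded delay at all rates)

Write the channel symbols as $\pm1$ and put $u=1-2\delta$. Two feedback block codes of length $n$ are constructed. In both, each message starts with weight $1/M$, and its weight is multiplied by $1+uxy$ when it would send $x$ and $y$ is received. Call a message *plausible* if it has at most $\delta n$ errors at the end of the block. Its weight is then at least $2^{n(1-H(\delta))}/M$.

**Lemma 5** (Short lists). Let $L\ge1+4/u$ be an integer, and let $L<M\le2^{n(1-H(\delta))-2}$. There is a code with $M$ messages for which fewer than $L$ messages are plausible, whatever the outputs.

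*Proof:* For weights $w_i$, define
$$\Phi=\min_{\tau>0}\Big[L\ln\tau+\sum_i\ln(1+w_i/\tau)\Big].$$
The minimum is attained because $M>L$. At the minimizer, the numbers $\psi_i=w_i/(\tau+w_i)$ sum to $L$.

Take the messages in decreasing order of $\psi_i$, and assign each to the symbol $x_i$ whose total $\psi$-mass is currently smaller. Let $k$ be the last message assigned to the side that ends up heavier, either side in case of a tie. That side leads by at most $\psi_k$ after receiving it. So $|\sum_ix_i\psi_i|\le\psi_k$ and $\sum_{i>k}\psi_i\le\psi_k\le1$. The second inequality gives $\sum_i\psi_i^2\ge(L-1)\psi_k$.

Since $\ln(1+z)\le z-z^2/4$ for $|z|<1$, either output $y$ increases $\Phi$ by at most
$$\sum_i\ln(1+ux_iy\psi_i)\le u\psi_k-\frac{u^2}4(L-1)\psi_k\le0.$$
Initially $\Phi\le1$, as is seen by taking $\tau=1$. If $L$ messages were plausible, each would have weight at least 4, and $\Phi\ge L\ln4>1$. ∎

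**Lemma 6** (One protected bit). For large $n$ there is a code with messages $(\sigma,i)\in\{\pm1\}\times\{1,\dots,M\}$, where $\log M=n(1-H(\delta))-O(\sqrt n)$, with the following property. Whatever the outputs, all plausible messages have the same sign $\sigma$, and there are at most $2^{O(\sqrt n)}$ of them.

*Proof:* Put $K=\lceil\sqrt n\rceil$, $M=\lfloor2^{n(1-H(\delta))-K-2}\rfloor$ and $f(z)=\min\{1,z^+/K\}$. The two signs are treated separately. Fix $\sigma$ and define its *deficit*
$$z_t=-\sigma\sum_{\tau<t}Y(\tau).$$
A message *retires* permanently once its weight exceeds 1, and from then on it sends $\sigma$. The other messages are *active*.

If $z_t\ge K$, all active messages of sign $\sigma$ send $\sigma$. Otherwise they are split so that $\sum_iw_i\sigma x_i$ is within 1 of $f(z_t)\sum_iw_i$, both sums being over these messages. This is possible because active weights are at most 1.

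*The sign is protected.* Suppose that $z_n\ge0$. For a message of sign $\sigma$, let $t<n$ be the last time at which it is active and $z_t<K$; time 0 qualifies. At time $t+1$ its weight is at most 2, and $z_{t+1}\le K$. Afterwards it always sends $\sigma$, so its agreements with the output exceed its errors by $z_{t+1}-z_n\le K$. Since $(1+u)(1-u)\le1$, its final weight is at most $2^{K+1}$. A plausible message has weight at least $2^{K+2}$. So plausible messages have $z_n<0$, and this holds for at most one sign.

*The list is small.* Let $W_{t+1}$ be the total weight at time $t+1$ of the messages of sign $\sigma$ that were active at time $t$, and let $W_0=1$. Then
$$W_{t+1}\le\big(1+uf(z_t)\sigma Y(t)\big)W_t+\mathbf 1\{z_t<K\}.$$
Put $\Lambda(z)=\prod_{i<z}(1-uf(i))\le1$, the product being over integers. Then
$$1-uf(z)=\frac{\Lambda(z+1)}{\Lambda(z)},\qquad 1+uf(z)\le\Big(1+\frac1K\Big)\frac{\Lambda(z-1)}{\Lambda(z)},$$
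where the inequality uses $f(z)\le f(z-1)+1/K$. When $z_t<K$, also $\Lambda(z_{t+1})\ge(1-u)^K$. Therefore
$$\frac{W_{t+1}}{\Lambda(z_{t+1})}\le\Big(1+\frac1K\Big)\frac{W_t}{\Lambda(z_t)}+(1-u)^{-K}.$$
It follows that $W_t\le(1+1/K)^n\big(1+n(1-u)^{-K}\big)=2^{O(\sqrt n)}$ for $t\le n$. At most $W_t$ messages retire at time $t$, and every plausible message has retired. ∎

Let $k=\lceil\log(1+4/u)\rceil$ and $L=2^k$. Divide time into cycles of $k+1$ blocks of length $n$. Each block contains at most $\delta n$ errors, so the transmitted message is plausible. Through feedback, the encoder knows its position in the list of plausible messages.

The first block of a cycle uses Lemma 5, and the other $k$ blocks use Lemma 6. The $k$ protected signs give the list position for the first block of the same cycle. The first block carries the $k$ list positions for the last $k$ blocks of the previous cycle, which take $O(\sqrt n)$ bits.

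This leaves $(k+1)n(1-H(\delta))-O(\sqrt n)$ bits per cycle. For large $n$, that is enough for all bits released during the previous cycle. A bit released in cycle $i$ is sent in cycle $i+1$ and decoded by the end of cycle $i+2$. The delay is at most $3(k+1)n=\kappa(\delta)n$. ∎

## Appendix D: Proof of Theorems 4 and 5 (Estimation error)

The lower bounds follow from Theorem 1. For the upper bounds, the plant is converted into streams by the usual zooming quantizer (see, e.g., [18]).

Decompose the state space into real $A$-invariant subspaces according to the modulus of the eigenvalues. The stable components stay bounded and are estimated by 0. Let the others have moduli $\mu_1>\dots>\mu_r\ge1$ and dimensions $n_1,\dots,n_r$. Fix $\zeta>0$.

If component $j$ is known to within a fixed radius at some time, then $T$ steps later it is known to within $C(\mu_j2^\zeta)^T$. A ball of that radius is covered by $\big(3C(\mu_j2^\zeta)^T\big)^{n_j}$ unit balls. Fix a large period $T$, and every $T$ steps release the index of a unit ball containing the component. This is a stream of rate
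$$R_j=n_j(\log\mu_j+2\zeta).$$
If it is delivered with delay $D_j$, the error in component $j$ is at all times at most
$$C'\,2^{R_jD_j/n_j},\tag{10}$$
where $C'$ depends only on $A$ and $\zeta$.

For Theorem 4, take any $\chi>\log\Gamma(A)$ and put $D_j=\lceil\chi dn_j/R_j\rceil$, which is nondecreasing in $j$. With $k'=n_1+\dots+n_k$,
$$\sum_{j\le k}R_jD_j\ge\chi k'd,\qquad 2^{\rho_k}=a_{k'}2^{2\zeta k'},\qquad\chi k'>\log\gamma(a_{k'}).$$
By continuity of $\gamma$, the hypotheses of Theorem 2 hold when $\zeta$ and $\varepsilon$ are small. Then (10) gives $E(n,d)=O(2^{\chi d})$, uniformly over $n\ge d/\delta$. Letting $\chi$ decrease to $\log\Gamma(A)$ proves (6).

For Theorem 5, take $\zeta$ so small that $\sum_jR_j<1-H(\delta)$. Theorem 3 and (10) give $E=O\big((|\lambda_1|2^{2\zeta})^{\kappa(\delta)n}\big)$. Letting $\zeta\to0$ completes the proof. ∎
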